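# Multi-Server Coded Caching over Large Fields: Linear Networks Match Flexible Networks up to an Additive O(L/K)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $L$ servers that deliver files from a library of size $N\ge K$ to $K>L$ users, each with a cache of $M$ files. They communicate through a static random linear network over $\mathbb F_{2^m}$, and $m\to\infty$. For integer $t=KM/N$, Shariatpanahi, Motahari and Khalaj achieved the normalized coding delay $(K-t)/\min(K,L+t)$. We achieve

$$\max\Big\{1-\frac tK,\ \frac{K-t}{L(t+1)}\Big\}+\frac{5(L-1)}K,$$

with a corresponding bound at every other cache size. When $L$ divides $K$, the maximum is the delay that those authors obtained for flexible networks by topology-aware routing. The order of the last term is best possible: for $K\ge2L$, $t=1$ and $N\to\infty$, no scheme reduces it below $(L-1)/(2K)$. At integer $t$, our delay is within $5(L-1)/K$ of the optimum among binary linear schemes that cache each file separately.

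## I. Introduction

Caches at the users allow one transmission to serve several requests. Maddah-Ali and Niesen [2] showed that if the caches together hold $t$ copies of the library, a single server can serve $t+1$ users at a time.

Shariatpanahi, Motahari and Khalaj [1] asked how this gain combines with the presence of $L$ servers. In their *flexible* networks, the internal nodes can route each server to any group of users, and up to $L(t+1)$ users are served at a time. In their *linear* networks, the internal nodes ignore the topology and forward random linear combinations. Their scheme then serves $L+t$ users. The two answers can differ by a factor close to $L$.

Later work has mostly treated the wireless counterpart of the linear network. Under uncoded placement and one-shot linear delivery, the gain $L+t$ was shown to be optimal within a factor of two [3], and then exactly optimal [4].

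The closest work to ours leaves that class. Hachem, Niesen and Diggavi [5] used interference alignment on time-varying Gaussian channels. For $N\ge K$ and integer $t$ they obtained the delay

$$\frac{K-t}{L(t+1)}+\frac{L-1}{L}\Big(1-\frac tK\Big),\tag{1}$$

and proved it optimal within a factor of 13.5. Xu, Tao and Liu [6] combined alignment with zero-forcing. Their gap is at most 12 when $K>L$ and there is no coding across files in the caches. The second term of (1) pays for the aligned interference. It stays of constant order as $K$ grows with $M/N<1$ fixed.

In this paper we reduce that overhead to $O(L/K)$, uniformly in the cache size, and show that this order cannot be improved. We work in the static finite-field model of [1]. The main idea is to arrange the signal in levels, so that the dimensions in which users resolve one level also carry the data of the next. A coded placement lets the users cancel the resulting coupling between levels.

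Several tools come from earlier work. Signalling along monomials in the channel coefficients is due to [8], [9]. Alignment over a subfield of a finite field appears in [10], [11]. Giving each user its own tensor factor resembles the constructions of regenerating codes in [12], [13]. The sources of the converse arguments are given in the appendices.

We write $[K]=\{1,\dots,K\}$ and $a=L-1$, and we number the servers $0,\dots,a$. For vectors, $\mathbf u\cdot\mathbf v=\sum_lu_lv_l$, and $\mathbf u^\perp$ is the space of all $\mathbf v$ with $\mathbf u\cdot\mathbf v=0$.

Section II gives the model, and Section III states and discusses the results. Section IV reduces the problem to coding for a virtual network. Section V constructs and analyzes the schemes, and Section VI concludes. The converse proofs are in the appendices.

## II. Model and Assumptions

We use the linear network of [1], with $2\le L<K\le N$. Every server holds the independent uniform files $W_1,\dots,W_N$, of $F$ bits each. In each time slot the servers send $\mathbf s\in\mathbb F_{2^m}^L$, and user $k$ receives the $k$-th entry of $\mathbf H\mathbf s$. The matrix $\mathbf H$ is uniform on $\mathbb F_{2^m}^{K\times L}$ and does not change with time.

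In the placement phase, user $k$ stores a function $Z_k$ of the library. This function depends neither on the demands nor on $\mathbf H$. In the delivery phase, user $k$ requests $W_{d_k}$, the demands and $\mathbf H$ are known to the servers and users, and the servers transmit for $T_C$ slots.

Put $t=KM/N\in[0,K]$. A normalized delay $D$ is *achievable* if, for every $\delta>0$ and all large $m$, there are a file size $F$ and a scheme such that:

- each cache has at most $(M+\delta)F$ bits;
- $T_C\le(D+\delta)F/m$;
- with probability at least $1-\delta$ over $\mathbf H$, every demand vector is served without error.

Let $D^*(t)$ be the least achievable delay. It is convex in $t$, by memory sharing.

A scheme is *file-wise linear* if each cache consists of $\mathbb F_2$-linear functions of individual files and, for each demand vector and each $\mathbf H$, the transmit block is $\mathbb F_2$-linear in the files. The schemes behind Theorem 4 of [1] and all schemes in this paper are of this kind.

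## III. Main Results: Review and Discussion

Let $R(t)$ be the piecewise-linear function with corner points $R(i)=(K-i)/(i+1)$, $i=0,\dots,K$. This is the single-server load of [2]. Define

$$D_{\rm F}(t)=\max\Big\{1-\frac tK,\ \frac{R(t)}L\Big\}.$$

When $L$ divides $K$, this is the delay achieved for flexible networks in [1]. For linear networks, Theorem 4 of [1] states that

$$D^*(t)\le\frac{K-t}{\min(K,L+t)}\qquad\text{for integer }t.\tag{2}$$

Our main result is the following.

**Theorem 1.** *For every real $t\in[0,K]$,*

$$D^*(t)\le D_{\rm F}(t)+\frac{5(L-1)}K\qquad\text{and}\qquad D^*(t)\le\Big(1+\frac LK\Big)D_{\rm F}(t).\tag{3}$$

*For integer $t\le K/L$, moreover,*

$$D^*(t)\le\frac{K-t+L-1}{L(t+1)}.\tag{4}$$

*These bounds are achieved by file-wise linear schemes.*

*Proof.* See Section V. ∎

The bound (4) already replaces the factor $1-t/K$ in the overhead of (1) by $1/(t+1)$. The first bound in (3) shows that the overhead vanishes as $K/L\to\infty$ even when $t$ stays bounded.

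**Example 1** ($K=100$, $L=5$, $t=9$). The delay (2) is $6.5$, and the wireless delay (1) is $2.548$. The bound (4) gives $1.9$, while $D_{\rm F}=1.82$.

The next theorem shows that some overhead is unavoidable. Its lower bound holds for all schemes.

**Theorem 2.** *For fixed $K$, $L$ and $t\le1$,*

$$\liminf_{N\to\infty}D^*(t)\ge\frac{R(t)}L+\frac{t(L-1)}{2K}.\tag{5}$$

*For every $N\ge K$ and $t\le t_0=K^2/(K^2+L(L-1))$,*

$$D^*(t)\le\frac{R(t)}L+\frac{t(L-1)^2}{LK}.\tag{6}$$

*Proof.* See Appendix A for (5) and Section V for (6). ∎

If $K\ge2L$, then $D_{\rm F}(1)=R(1)/L$. Hence the constant 5 in (3) cannot be replaced by any constant below $1/2$. The overheads in (5) and (6) differ by the factor $2(L-1)/L<2$, and they are equal for two servers.

Coded placement can beat $R(t)$, so $D_{\rm F}$ is not automatically a lower bound. The last theorem relates it to the optimum.

**Theorem 3.** *(i) Every delay achievable by file-wise linear schemes is at least*

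$$\max\Big\{1-\frac tK,\ \frac{K-t}{L(t+1)}\Big\}.$$

*At integer $t$, Theorem 1 is therefore optimal in this class up to the additive term $5(L-1)/K$.*

*(ii) Among all schemes and for all $t$, Theorem 1 is optimal within the factor $2.00884\,(1+L/K)$.*

*Proof.* See Appendix B. ∎

**Remark 1.** Our schemes need far larger fields and files than the scheme of [1], so the results concern fundamental limits. They are strongest when $K$ is large compared with $L$. When $L+t$ is close to $K$, the bound (2) can be smaller than ours.

## IV. Virtual Networks: Details

We first show that the static network can imitate a family of networks with matrix coefficients.

Let $\xi_{kl}$, for $k\in[K]$ and $0\le l\le a$, be indeterminates. Put $\boldsymbol\xi_k=(\xi_{k0},\dots,\xi_{ka})$, and let $\mathbb E=\mathbb F_2(\xi)$ be the field of rational functions in all the $\xi_{kl}$.

Let $\Lambda$ be a finite-dimensional $\mathbb F_2$-space with pairwise commuting linear maps $\varepsilon_{kl}:\Lambda\to\Lambda$. The *virtual network* on $\Lambda$ has input $x=(x_0,\dots,x_a)\in(\mathbb E\otimes\Lambda)^L$, and user $k$ receives

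$$y_k(x)=\sum_{l=0}^a(\xi_{kl}+\varepsilon_{kl})x_l .$$

Its *cost* is $\dim\Lambda$. Several uses of virtual networks form one use of their direct sum, so costs add.

In a *virtual scheme*, files are vectors in $\mathbb E^\alpha$, and each user caches $\beta$ $\mathbb E$-linear combinations of each file. For each demand vector, the input is an $\mathbb E$-linear function of the files. Each user's output and cache must determine its requested file.

**Lemma 1.** *A virtual scheme of cost $\nu$ gives $D^*(K\beta/\alpha)\le\nu/\alpha$, by file-wise linear schemes.*

*Proof.* Multiply the cache maps and the encoders by a common denominator. This does not affect decodability, and their entries become polynomials of degree at most some $e$.

Let $P_r\subset\mathbb F_2[\xi]$ be the space of polynomials of total degree at most $r$, and let $\pi_r=\dim P_r=\binom{r+KL}{KL}$. Take the files in $P_r^\alpha$, with the file bits as coefficients. The cached part of each file then lies in $P_{r+e}^\beta$, and it is computed without knowing $\mathbf H$. The inputs $x_l$ lie in $P_{r+e}\otimes\Lambda$.

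*Producing the maps $\varepsilon_{kl}$.* Define an $\mathbb F_2$-linear map on $\mathbb F_2[\xi]\otimes\Lambda$ by

$$\tau(g\otimes\lambda)=g(\xi+\varepsilon)(1\otimes\lambda).$$

It is well defined because the operators $\xi_{kl}+\varepsilon_{kl}$ commute. The map $\tau-1$ strictly lowers degree, so $\tau$ is a bijection of every $P_j\otimes\Lambda$. Also $\tau(\xi_{kl}v)=(\xi_{kl}+\varepsilon_{kl})\tau(v)$. With $x'_l=\tau^{-1}x_l$, we get

$$y_k(x)=\tau\Big(\sum_l\xi_{kl}x'_l\Big).$$

Write $x'_{l,1},\dots,x'_{l,\nu}$ for the coordinates of $x'_l$ in a basis of $\Lambda$. It suffices to convey to user $k$ the $\nu$ polynomials $\sum_l\xi_{kl}x'_{l,i}\in P_{r+e+1}$.

*Conveying polynomials.* Put $\pi=\pi_{r+e+1}$ and $b=\lfloor m/\pi\rfloor$. By the Schwartz–Zippel bound and a union bound, no nonzero element of $P_{r+e+1}$ vanishes at $\mathbf H$, except with probability at most $2^{\pi}(r+e+1)2^{-m}$. Fix an $\mathbf H$ outside this exceptional set.

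For independent uniform $\gamma_1,\dots,\gamma_b\in\mathbb F_{2^m}$, consider the map

$$(g_1,\dots,g_b)\mapsto\sum_j\gamma_jg_j(\mathbf H)$$

on $P_{r+e+1}^b$. Each nonzero tuple is sent to zero with probability $2^{-m}$, and there are fewer than $2^m$ such tuples. So some choice of the $\gamma_j$ makes the map injective.

Run $b$ instances of the virtual scheme on separate parts of the files. In slot $i$, server $l$ sends $\sum_j\gamma_j\,x'^{(j)}_{l,i}(\mathbf H)$, where $j$ indexes the instance. User $k$ receives

$$\sum_j\gamma_j\Big(\sum_l\xi_{kl}x'^{(j)}_{l,i}\Big)(\mathbf H),$$

and by injectivity it recovers all $b$ polynomials.

We have $T_C=\nu$ and $F=b\alpha\pi_r$, and the cached fraction of each file is $\beta\pi_{r+e}/(\alpha\pi_r)$. Let $m\to\infty$ and then $r\to\infty$. Since $\pi_{r+e+1}/\pi_r\to1$, the lemma follows. ∎

## V. Linear Networks: Details

### A. Levels and the users' observations

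Let $A$ be the commutative $\mathbb F_2$-algebra generated by $\varepsilon_{kl}$, for $k\in[K]$ and $l\in[a]$, with the relations $\varepsilon_{kl}\varepsilon_{kl'}=0$ for all $k,l,l'$. Set $\varepsilon_{k0}=0$. The $\varepsilon_{kl}$ act on $A$ by multiplication.

A basis of $A$ consists of the monomials to which each user contributes at most one variable. The *type* of a monomial is the set $T$ of users that contribute none, and its *level* is $|T|$. Let $A_T$ and $A_i$ be the spans of the monomials of type $T$ and of level $i$. Then

$$\dim A_T=a^{K-|T|},\qquad w_i:=\dim A_i=\binom Ki a^{K-i}.$$

We put $w_i=0$ for $i<0$ and for $i>K$. For $0\le i\le K$,

$$(K-i)w_i=a(i+1)w_{i+1}.\tag{7}$$

Multiplication by a variable lowers the level by one, so $A_{\le i}=\bigoplus_{j\le i}A_j$ is an ideal.

Let $V=\mathbb E^L\otimes A$, with corresponding subspaces $V_T$, $V_i$ and $V_{\le i}$. We write $[v]_{\le i}$ for the part of $v$ in levels at most $i$. Define the following $\mathbb E$-linear operators on $V$.

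- $p_k$ keeps the monomials whose type contains $k$, and kills the others.
- $\partial_{kl}$ deletes $\varepsilon_{kl}$ from the monomials that contain it, and kills the others.
- $B_kv=\sum_{l=1}^a\mathbf b_{kl}\,(\boldsymbol\xi_k\cdot\partial_{kl}v)$. Here $\mathbf b_{kl}\in\mathbb E^L$ has entry $1$ in position $l$, entry $-\xi_{kl}/\xi_{k0}$ in position $0$, and zeros elsewhere.

The vectors $\mathbf b_{k1},\dots,\mathbf b_{ka}$ form a basis of $\boldsymbol\xi_k^\perp$. Every $v\in V$ satisfies

$$v=p_kv+\sum_{l=1}^a\varepsilon_{kl}\partial_{kl}v.\tag{8}$$

The operators $\partial_{kl}$ and $B_k$ raise the level by one. Hence $B=\sum_kB_k$ is nilpotent, and we can define

$$G=1+B,\qquad \Gamma_k=G(p_k+B_k)G^{-1}.$$

**Lemma 2.**

1. *$\Gamma_k$ is a projection onto $p_kV$, and it commutes with $\partial_{jl}$ for $j\ne k$.*
2. *$\Gamma_k-p_k$ raises the level by at least two.*
3. *If $X\in V$ and $x=[G^{-1}X]_{\le i}$, then $y_k(x)$ determines $[\Gamma_kX]_{\le i}$.*

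*Proof.* 1) All the $\partial_{jl}$ commute with each other, the product being zero for two operators of the same user. So they commute with every $B_k$ and with $G$. For $j\ne k$ they also commute with $p_k$, and hence with $\Gamma_k$.

Since $p_kB_k=B_k$ and $B_kp_k=0$, the map $p_k+B_k$ is a projection onto $p_kV$. This space equals $\bigcap_l\ker\partial_{kl}$, so $G$ preserves it.

2) For $j\ne k$, $B_j$ commutes with $p_k$. Thus $p_kB-Bp_k=B_k$, which gives $G(p_k+B_k)=p_kG+BB_k$. Therefore $\Gamma_k-p_k=BB_kG^{-1}$.

3) For $v\in p_kV$, the output $y_k(v)=\boldsymbol\xi_k\cdot v+\sum_{l\ge1}\varepsilon_{kl}v_l$ reveals $v_1,\dots,v_a$ and $\boldsymbol\xi_k\cdot v$. So $y_k$ is injective on $p_kV$.

By the definition of $\mathbf b_{kl}$, by (8), and because $\varepsilon_{kl}(1-p_k)=0$,

$$y_k(B_kx)=\sum_{l\ge1}\varepsilon_{kl}(\boldsymbol\xi_k\cdot\partial_{kl}x)=\boldsymbol\xi_k\cdot(1-p_k)x=y_k((1-p_k)x).$$

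Hence $y_k(x)=y_k((p_k+B_k)x)$. The user thus learns $(p_k+B_k)x$, and from it $\Gamma_kGx$. Neither $G$ nor $\Gamma_k$ lowers levels, so $\Gamma_kGx$ agrees with $\Gamma_kX$ in levels at most $i$. ∎

**Example 2** ($L=2$, $K=4$). Each type has one monomial, so $x=(x_T)$ with $x_T\in\mathbb E^2$. For $k\notin T$, user $k$ receives the two symbols

$$\boldsymbol\xi_k\cdot x_{T\cup\{k\}}\qquad\text{and}\qquad\boldsymbol\xi_k\cdot x_T+(x_{T\cup\{k\}})_1.$$

Together they give the whole vector $x_{T\cup\{k\}}+\mathbf b_{k1}(\boldsymbol\xi_k\cdot x_T)$. The coordinate $T$ therefore resolves $x_{T\cup\{k\}}$ while also carrying $x_T$.

With $s=2$, the first scheme below has files of 22 symbols, caches 8 symbols of each file, and has cost 15. This gives the delay $15/22$ at $t=16/11$, where memory sharing in (2) gives $17/22$.

### B. The first scheme

Fix $s\in\{0,\dots,K\}$ and use the virtual network on $\Lambda=A_{\le s+1}$.

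**Cache Placement Strategy:** Each file $W_n$ is an element of $V_{\le s}$. User $k$ stores $[\Gamma_kW_n]_{\le s}\in p_kV_{\le s}$ for every $n$. Note that $\dim V_i=Lw_i$ and $\dim p_kV_i=Lw_i\,i/K$.

**Content Delivery Strategy:** For each $l\in[a]$, the servers form

$$X^l=\sum_{j=1}^K\partial_{jl}W_{d_j}\tag{9}$$

and send $[G^{-1}X^l]_{\le s+1}$. The total cost is $a\sum_{i\le s+1}w_i$.

**Correctness Proof:** By Lemma 2, user $k$ obtains

$$[\Gamma_kX^l]_{\le s+1}=\partial_{kl}W_{d_k}+\sum_{j\ne k}\partial_{jl}[\Gamma_kW_{d_j}]_{\le s}.\tag{10}$$

It removes the sum using its cache. By (8), it then knows $W'=(1-p_k)W_{d_k}$. Since $\Gamma_k$ is the identity on $p_kV$, the remaining part of the file is

$$p_kW_{d_k}=[\Gamma_kW_{d_k}]_{\le s}-[\Gamma_kW']_{\le s}.\tag{11}$$

Both terms on the right are known to the user. ∎

### C. The second scheme

For small integer $t$, the first scheme puts too much of each file in level $t-1$. The second scheme removes most of that level, together with its cost.

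Let $1\le s\le K-L$, and put

$$\eta=1-\binom{K-L}s\Big/\binom Ks=1-\binom{K-s}L\Big/\binom KL .$$

This is the probability that a uniform $L$-set of users meets a given $s$-set. In particular $\eta\le sL/K$.

The scheme has one round for each $L$-set $S\subset[K]$. For every $s$-set $T$ disjoint from $S$, identify the $L$ spaces $A_{T\cup\{k\}}$, $k\in S$, with each other by fixed $\mathbb F_2$-linear isomorphisms. Let $A'\subset A_{s+1}$ consist of the elements whose $L$ components in these spaces are equal, for every such $T$. Its codimension is

$$\binom{K-L}{s}\,a\cdot a^{K-s-1}=(1-\eta)w_s.$$

The space $A'\oplus A_{\le s}$ is an ideal. Round $S$ uses the virtual network on

$$\Lambda_S=(A'\oplus A_{\le s})/A_{\le s-3},\qquad\dim\Lambda_S=w_{s+1}+\eta w_s+w_{s-1}+w_{s-2}.$$

The next lemma lets the servers bring their input into this smaller space.

**Lemma 3.** *For every $v\in V_{s+1}$ there is $U'\in V_s$, supported on types disjoint from $S$, such that $v-BU'\in\mathbb E^L\otimes A'$.*

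*Proof.* Fix an $s$-set $T$ disjoint from $S$. For $k\in S$, the only $s$-subset of $T\cup\{k\}$ disjoint from $S$ is $T$. So the component of $v-BU'$ of type $T\cup\{k\}$ is $v_{T\cup\{k\}}-B_kU'_T$, and different sets $T$ can be treated separately.

The vectors $\boldsymbol\xi_k$, $k\in S$, form a basis of $\mathbb E^L$. Under the fixed identifications, there is therefore a common block $z$ with $\boldsymbol\xi_k\cdot z=\boldsymbol\xi_k\cdot v_{T\cup\{k\}}$ for all $k\in S$. Then

$$v_{T\cup\{k\}}-z\in\boldsymbol\xi_k^\perp\otimes A_{T\cup\{k\}}.$$

The value $B_kU'_T$ depends only on $\boldsymbol\xi_k\cdot U'_T$. It runs over all of $\boldsymbol\xi_k^\perp\otimes A_{T\cup\{k\}}$ as $\boldsymbol\xi_k\cdot U'_T$ runs over $\mathbb E\otimes A_T$. The $L$ values $\boldsymbol\xi_k\cdot U'_T$, $k\in S$, can be prescribed independently. Choose them so that all $L$ components equal $z$. ∎

**Cache Placement Strategy:** Each file has a *main part* $W_n^S\in V_s\oplus V_{s-2}$ for every $S$, and one *side part*.

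User $k$ stores $[\Gamma_kW_n^S]_{\le s}$. By parts 1 and 2 of Lemma 2, this lies in $p_k(V_s\oplus V_{s-2})$.

The side part is placed as in [2]. It has one sub-file $\widetilde W_{n,Q}$ for each $(s-1)$-set $Q$, and this sub-file is stored by the users in $Q$. Each sub-file has $\eta\binom KL La^{K-s+1}$ symbols, so the side part has $\eta\binom KL Lw_{s-1}$ symbols.

**Content Delivery Strategy:** In round $S$, for each $l\in[a]$, form $X^l\in V_{s+1}\oplus V_{s-1}$ from the main parts $W_n^S$ as in (9).

Let $U\in V_s$ be a vector of side data, supported on the types that meet $S$. Over all $S$ and $l$, the components $U_T$ of a given type $T$ hold $\eta\binom KL\cdot a\cdot La^{K-s}$ symbols. This is the size of one sub-file, and we fill these components with the message $\sum_{j\in T}\widetilde W_{d_j,T\setminus\{j\}}$.

Apply Lemma 3 to the level-$(s+1)$ component of $G^{-1}(X^l+U)$, and send

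$$x=[G^{-1}(X^l+U+U')]_{\le s+1}.$$

Adding $U'$ changes that component by $-BU'$, so $x$ is a valid input for $\Lambda_S$.

**Correctness Proof:** The input has no component below level $s-1$. Thus $y_k(x)$ has none below level $s-2$, and nothing is lost in the quotient by $A_{\le s-3}$. By Lemma 2, user $k$ learns

$$[\Gamma_kX^l]_{\le s+1}+p_k(U+U').$$

The first term lies in levels $s-1$ and $s+1$, and the second in level $s$. So the user knows both terms.

The first term gives the main part through (10) and (11). The second gives $U_T$ for every type $T$ that contains $k$ and meets $S$. After all rounds, user $k$ has the message of every $s$-set $T\ni k$. It has cached all the summands except $\widetilde W_{d_k,T\setminus\{k\}}$, so it recovers the side part. ∎

### D. Coding delay

Describe a virtual scheme by a triple $(f,u,c)$. Its files have $Lf$ symbols, each user caches $Lu/K$ symbols of each file, and its cost is $c$. Lemma 1 gives

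$$L\,D^*(u/f)\le c/f.\tag{12}$$

By memory sharing, (12) also holds for nonzero nonnegative combinations of such triples.

For $-1\le i\le K$, put $\mathbf v_i=(w_i,\ iw_i,\ aw_{i+1})$. After dividing the second triple by $\binom KL$, the two schemes have the triples

$$\mathbf I_s=\sum_{i=-1}^s\mathbf v_i,\qquad \mathbf J_s=\mathbf v_s+\eta\mathbf v_{s-1}+\mathbf v_{s-2}+(0,0,aw_{s-2}).$$

**Proof of Theorem 1.**

*Step 1: the bound (4).* By (7), $(K-Li)w_i=a(i+1)w_{i+1}-aiw_i$. Summing over $i\le s$ shows that $\mathbf I_s$ satisfies

$$Kf-Lu=a(s+1)w_{s+1},\qquad c-af=aw_{s+1}.$$

Its point $(u/f,c/f)$ therefore lies on the line $t\mapsto a+(K-Lt)/(s+1)$, and $u/f\le s$. The point of $\mathbf I_K$ is $(K/L,a)$, which lies on all these lines. Sharing between $\mathbf I_{\lfloor t\rfloor}$ and $\mathbf I_K$ gives

$$L\,D^*(t)\le a+\frac{K-Lt}{\lfloor t\rfloor+1},\qquad 0\le t\le K/L.\tag{13}$$

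For integer $t$, this is (4).

*Step 2: reduction to integers $t\le K/L$.* For $t\ge K/L$, sharing between $\mathbf I_K$ and full caching gives $D^*(t)\le1-t/K$.

For $\lfloor K/L\rfloor\le t\le K/L$, we have $K-Lt\le a$, $L(\lfloor t\rfloor+1)>K$ and $a/L\le1-t/K$. So (13) gives

$$D^*(t)\le1-\frac tK+\frac aK\le\Big(1+\frac LK\Big)\Big(1-\frac tK\Big).$$

By convexity, it remains to prove both bounds of (3) at the integers $t\le K/L$, with $R(t)/L$ in place of $D_{\rm F}(t)$. The second bound follows from (4), because $a/(K-t)\le L/K$. The first bound reads

$$L\,D^*(t)-R(t)\le 5aL/K.\tag{14}$$

For $t=0$, (14) follows from (2). For $t\ge1$, put

$$\rho=\frac{w_{t-1}}{w_t}=\frac{at}{K+1-t}.$$

If $\rho>1/4$, then $t>K/(4L)$. In that case (4) bounds the left side of (14) by $a/(t+1)<4aL/K$. From now on assume $\rho\le1/4$.

*Step 3: estimates.* We have $K-t\ge4at-1\ge L$, so $\mathbf J_t$ is defined. Since $L\le2a$, its parameter satisfies $\eta\le tL/K\le2\rho$. By (7),

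$$w_{t-j}\le\rho^jw_t\quad(j\ge0),\qquad \frac{w_{t+1}}{w_t}=\frac{K-t}{a(t+1)}\ge\frac{4at-1}{2at}\ge\frac32 .$$

Put $\kappa=(t+1)(t+2)$ and $\omega=(a+\rho)w_t$. Define two linear functions of a triple:

$$\Sigma=u-tf,\qquad\Delta=c-R(t)f+\frac{K+1}{\kappa}\,\Sigma .$$

By (12), any nonnegative combination of our schemes with $\Sigma=0$ and $f>0$ gives $L\,D^*(t)-R(t)\le\Delta/f$.

For $0\le i\le K$, (7) gives $w_i+aw_{i+1}=(K+1)w_i/(i+1)$. Using also $R(t)+1=(K+1)/(t+1)$, we obtain

$$\Delta(\mathbf v_{t-j})=\frac{j(j+1)}\kappa\,(w_{t-j}+aw_{t-j+1}),\qquad-1\le j\le t.$$

The formula also holds for $j=t+1$, where both sides equal $aw_0$. So $\Delta(\mathbf v_{t+1})=\Delta(\mathbf v_t)=0$, and $\Delta(\mathbf v_{t-j})\le j(j+1)\rho^{j-1}\omega/\kappa$ for $j\ge1$. It follows that

$$0\le\Delta(\mathbf I_t)=\Delta(\mathbf I_{t+1})\le\frac{2\omega}{(1-\rho)^3\kappa}\le\frac{5\omega}\kappa,$$

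$$\Delta(\mathbf J_t)\le\frac{(2\eta+6\rho)\omega}\kappa+a\rho^2w_t\le\Big(\frac{10\rho}\kappa+\rho^2\Big)\omega .$$

For $\Sigma$, we have $\Sigma(\mathbf I_t)\le0$ and

$$\Sigma(\mathbf I_{t+1})\ge w_{t+1}-\frac{\rho\,w_t}{(1-\rho)^2}\ge w_t,\qquad 0\le-\Sigma(\mathbf J_t)=\eta w_{t-1}+2w_{t-2}\le4\rho^2w_t\le\rho w_t .$$

*Step 4: two combinations.* Some convex combination of $\mathbf I_t$ and $\mathbf I_{t+1}$ has $\Sigma=0$. So does $\mathbf J_t+\theta\,\mathbf I_{t+1}$ for some $\theta\in[0,\rho]$. Both have $f\ge w_t$. Hence

$$L\,D^*(t)-R(t)\le(a+\rho)\min\Big\{\frac5\kappa,\ \frac{15\rho}\kappa+\rho^2\Big\}.$$

For integer $t\ge1$ we have $\kappa\ge6t$. Also $\min\{5/\kappa,\rho^2\}\le\rho\sqrt{5/\kappa}\le\sqrt5\,\rho/t$. The minimum in the display is thus at most $(5/2+\sqrt5)\rho/t<5\rho/t$.

Finally, $\rho/t=(a+\rho)/(K+1)$ and $(a+\rho)^2\le(a+\frac14)^2\le aL$. This proves (14), and with it Theorem 1. ∎

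**Proof of (6).** For $s=1$ we have $\eta=L/K$ and $w_0=aw_1/K$. The triple $\mathbf J_1$ has

$$f=w_1+\eta w_0,\qquad u=w_1,\qquad c=w_1R(1)+\eta w_0R(0)+a^2w_1/K .$$

So $u/f=t_0$ and $c/f=R(t_0)+t_0a^2/K$. Memory sharing with the point $D^*(0)\le K/L$ from (2) gives (6). ∎

## VI. Conclusions

Over large fields, a static random linear network supports the multiplicative gain $L(t+1)$, capped at $K$, up to an additive delay of $5(L-1)/K$. An overhead of this order is necessary for some parameters, whatever the scheme. Replacing topology-aware routing by random linear network coding therefore costs little when there are many users per server. The exact optimum for general parameters, and the field and file sizes needed to approach it, are not determined here.

## Appendix A: Converse Proof for Theorem 2

In both appendices we fix a scheme, and a matrix $\mathbf H$ for which the scheme succeeds and whose first $L$ rows are independent. Such an $\mathbf H$ exists for small $\delta$ and large $m$. The bounds are continuous in $M$, so we omit $\delta$ and write $D=mT_C/F$.

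The argument combines the successive decoding bound of [7, Lemma 2] with the standard observation that $L$ outputs determine the input.

Put $\mu=M/(N-K+1)$. Let $C_k=Z_k$ for $k\le L$, and $C_k=Z_{[k]}=(Z_1,\dots,Z_k)$ for $k>L$. We choose distinct demands one at a time, and write $W^k=(W_{d_1},\dots,W_{d_k})$.

At step $k$, the files not yet chosen are independent given $W^{k-1}$. The quantities $I(W_n;C_k\mid W^{k-1})$ for these files therefore sum to at most $H(C_k)$. There are at least $N-K+1$ such files, so we can choose $d_k$ with

$$H(W_{d_k}\mid C_k,W^{k-1})\ge\begin{cases}(1-\mu)F,&k\le L,\\(1-k\mu)F,&k>L.\end{cases}\tag{15}$$

Let $\mathbf X$ be the transmit block for these demands, and $Y_k$ the block received by user $k$. Each user decodes its file, and $Y_1,\dots,Y_L$ determine $\mathbf X$. Thus

$$\begin{aligned}LDF\ge\sum_{k\le L}H(Y_k\mid Z_k)&=\sum_{k\le L}\big[H(W_{d_k}\mid Z_k)+H(Y_k\mid Z_k,W_{d_k})\big]\\&\ge L(1-\mu)F+H(\mathbf X\mid Z_{[L]},W^L).\end{aligned}$$

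For $k>L$, decodability at user $k$ gives

$$H(\mathbf X\mid Z_{[k-1]},W^{k-1})\ge H(W_{d_k}\mid Z_{[k]},W^{k-1})+H(\mathbf X\mid Z_{[k]},W^k).$$

Summing over $k$ and using (15), we obtain

$$LD\ge K-\mu\Big[\binom{K+1}2-\binom L2\Big].$$

As $N\to\infty$, $\mu\to t/K$. For $t\le1$ we have $R(t)=K-t(K+1)/2$, and (5) follows. ∎

## Appendix B: Converse Proof for Theorem 3

The bound $D\ge1-t/K$ holds for all schemes. It is the one-user case of the cut-set bound in [1, Lemma 1].

*Part (ii).* The transmit block can be used as a single-server broadcast of $LDF$ bits. Theorem 1 of [7] states, for $N\ge K$, that every single-server scheme has worst-case load at least $R(t)/2.00884$. Hence $D^*(t)\ge D_{\rm F}(t)/2.00884$, and the claim follows from (3).

*Part (i).* We use filtrations by slope, in the manner of Harder and Narasimhan [14]. All dimensions are over $\mathbb F_2$.

Let $\mathcal W$ be the space of libraries, of dimension $NF$. Let $\mathcal S_k\subset\mathcal W$ be the kernel of the cache map of user $k$. It is a direct sum over the files, and its codimension is at most $MF$.

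Consider the $N$ demand vectors $d_j=j+r \pmod N$, one for each residue $r$. Let $\mathcal X$ be the direct sum of their spaces of transmit blocks, so $\dim\mathcal X=LD\dim\mathcal W$. Define $\varphi_j:\mathcal W\to\mathcal X$ as follows: its $r$-th component is the contribution of file $j+r$ to the $r$-th transmit block.

Suppose that $v_1,\dots,v_K\in\mathcal S_k$ and $\sum_j\varphi_jv_j=0$. For each $r$, form the library whose file $j+r$ is taken from $v_j$, for $j\in[K]$, and whose other files are zero. Under the $r$-th demand vector, user $k$ has a zero cache and receives zero. So file $k+r$ of $v_k$ is zero. This holds for all $r$, and hence $v_k=0$. Therefore

$$\varphi_k\ \text{ induces an injection }\ \mathcal S_k\to\mathcal X/\mathcal N_k,\qquad\text{where }\ \mathcal N_k=\sum_{j\ne k}\varphi_j(\mathcal S_k).\tag{16}$$

For a subspace $\mathcal U\subset\mathcal W$, put $\sigma(\mathcal U)=\sum_k\dim\big((\mathcal U+\mathcal S_k)/\mathcal S_k\big)$. For subspaces of $\mathcal X$, define $\sigma$ in the same way with $\mathcal N_k$ in place of $\mathcal S_k$. For $x\ge0$, let

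$$g(x)=\max_{\mathcal U\subset\mathcal W}\,[x\dim\mathcal U-\sigma(\mathcal U)],\qquad \tilde g(x)=\max_{\mathcal U\subset\mathcal X}\,[x\dim\mathcal U-\sigma(\mathcal U)].$$

Let $\mathcal W_x$ and $\mathcal X_x$ be maximizers of largest dimension.

We claim that $\varphi_j(\mathcal W_x)\subset\mathcal X_{x+1}$ for every $j$. Put

$$\mathcal U=\mathcal W_x\cap\varphi_j^{-1}(\mathcal X_{x+1}),\qquad\mathcal X'=\mathcal X_{x+1}+\varphi_j(\mathcal W_x),$$

and let $n=\dim(\mathcal W_x/\mathcal U)=\dim(\mathcal X'/\mathcal X_{x+1})$. Since $\mathcal W_x$ is a maximizer, $\sigma(\mathcal W_x)-\sigma(\mathcal U)\le xn$. For $k\ne j$, the map $\varphi_j$ induces a surjection

$$(\mathcal W_x+\mathcal S_k)/(\mathcal U+\mathcal S_k)\to(\mathcal X'+\mathcal N_k)/(\mathcal X_{x+1}+\mathcal N_k).$$

For $k=j$, the space on the right has dimension at most $n$. Summing over $k$ gives $\sigma(\mathcal X')-\sigma(\mathcal X_{x+1})\le(x+1)n$. So $\mathcal X'$ is also a maximizer at $x+1$. This forces $n=0$ and proves the claim.

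The claim and (16) give

$$\sigma(\mathcal X_{x+1})\ge\sum_k\dim(\mathcal W_x\cap\mathcal S_k)=K\dim\mathcal W_x-\sigma(\mathcal W_x).$$

The functions $g$ and $\tilde g$ are continuous, nonnegative and piecewise linear with finitely many pieces, and $g(0)=0$. Away from the breakpoints, $g'(x)=\dim\mathcal W_x$ and $xg'(x)-g(x)=\sigma(\mathcal W_x)$. The same relations hold for $\tilde g$ and $\mathcal X_x$. Hence

$$\frac{d}{dx}\,\frac{\tilde g(x+1)}{x+1}=\frac{\sigma(\mathcal X_{x+1})}{(x+1)^2}\ge\frac{(K-x)g'(x)+g(x)}{(x+1)^2}=\frac{(K+1)g'(x)}{(x+1)^2}-\frac d{dx}\,\frac{g(x)}{x+1}.$$

As $x\to\infty$, $g(x)/x\to\dim\mathcal W$ and $\tilde g(x)/x\to\dim\mathcal X$. Integrating over $[0,\infty)$, and integrating the first term on the right by parts, we get

$$\dim\mathcal X\ge2(K+1)\int_0^\infty\frac{g(x)}{(x+1)^3}\,dx-\dim\mathcal W.$$

Finally, $\sigma(\mathcal W)\le KMF=t\dim\mathcal W$, so $g(x)\ge\max\{x-t,0\}\dim\mathcal W$. Since $2\int_t^\infty(x-t)(x+1)^{-3}dx=1/(t+1)$, we conclude that

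$$LD\ge\frac{K+1}{t+1}-1=\frac{K-t}{t+1}.\qquad∎$$
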